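\documentclass[journal,onecolumn,10pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xb}{\overline{x}}

\begin{document}

\title{Limits of Class-Wise Quadratic Discriminant Analysis\\ under the Spiked Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic discriminant analysis (QDA) is trained one class at a time. Under the spiked covariance model, the improved QDA of Sifaou, Kammoun and Alouini reduces each class to its sample mean and leading eigenpairs, and then tunes one weight per eigenvector. We determine how far this design can be improved when the dimension $p$ is proportional to the sample sizes and the spikes lie above the phase transition. Each class may supplement these statistics with $B$ arbitrary bits computed from its own sample, and the decision rule is unrestricted. For every $B=o(p^2)$, we find the exact limit of the minimax misclassification rate and attain it with a closed-form classifier that uses no additional bits. For $B=Rp^2$ with $0<R\le1$, we prove that in generic models the largest possible further gain is of exact order $R$. Both improvements can be extreme. In some models, every choice of weights is arbitrarily close to random guessing while the new classifier is almost perfect. In others, every subquadratic summary is arbitrarily close to random guessing while $Rp^2$ bits give almost perfect classification.
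\end{abstract}

\section{Introduction}

Quadratic discriminant analysis (QDA) fits a Gaussian distribution to each class and compares the fitted densities at the test point. When the dimension $p$ is comparable with the number of observations, the sample covariance matrices must first be regularized \cite{Friedman}. Sifaou, Kammoun and Alouini \cite{SKA} studied the case in which each population covariance matrix is a finite-rank perturbation of a multiple of the identity. Their improved QDA (Imp-QDA) keeps the sample mean and the outlying eigenpairs of each class, and weights the eigenvectors so as to maximize a Fisher ratio. Luo et al.\ \cite{Luo} later proposed another weighting. The appeal of this design is its economy: each class is processed alone and is reduced to $O(p)$ numbers.

The economy may have a cost. The spikes of one class generally overlap with those of the other class and with the difference of the means. Work on correlated spiked models shows that such overlaps help when two samples are processed jointly \cite{Li,DHL}. One can therefore ask whether the retained statistics could be used better, whether other statistics should be retained, and how large a summary must be before it does better.

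In this work, we answer these questions under the asymptotic regime of \cite{SKA}, for arbitrary fixed ranks and overlaps. Each class supplies the statistics of Imp-QDA free of charge, together with $B$ bits computed in any way from its own sample. If $B=o(p^2)$, the minimax error converges to an explicit constant $\epsilon^\star$, which a closed-form rule attains with $B=0$. Thus the statistics chosen in \cite{SKA} are optimal among all class-wise summaries of subquadratic size. If $B=Rp^2$, the best possible gain over $\epsilon^\star$ is generically of order $R$. We also construct models in which each of these two improvements takes the error from nearly $1/2$ to nearly $0$.

The lower bounds for high-dimensional QDA in \cite{CaiZhang,WWY} give rates and phase boundaries under sparsity. Closer to our problem is one-round distributed principal component analysis. There, \cite{GSS,FWWZ,FewRound} establish limitations of particular aggregation schemes, while \cite{BWZ,PriceXun} prove lower bounds for general algorithms on specially constructed inputs. To the best of our knowledge, no earlier result gives the exact optimal error over arbitrary summaries of a spiked sample above the phase transition. In this regime short summaries are already informative, so one has to show that the eigenvectors exhaust what such summaries can convey. Our use of strong data processing inequalities follows the approach to communication lower bounds in \cite{BGMNW}. The inequality we need is proved by the heat-flow method of Carlen, Lieb and Loss \cite{CLL}; see also \cite{BCLM}.

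Section~\ref{sec:model} defines the model and the class-wise rules. Section~\ref{sec:main} presents the proposed classifier and the matching bounds. The examples are in Section~\ref{sec:ex}, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\preceq$ the positive semidefinite order and $A^+$ the pseudo-inverse. We write $\Pi_W$ for the orthogonal projector onto a subspace $W$, or onto the column space of a matrix $W$. A frame is a matrix with orthonormal columns. Mutual information $\cI$ and relative entropy $\KL$ are in nats. Random quantities converge in probability. The constant $C$ may change from line to line and may depend on the model, but not on $p$, $B$ or the rule.

\section{Class-Wise Quadratic Discriminant Analysis}
\label{sec:model}

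For $i\in\{0,1\}$, we observe $n_i$ independent samples from $\N(\mu_i,\Sigma_i)$ in $\R^p$. A test point $x$ has label $Y$, with known priors $\PP(Y=i)=\pi_i\in(0,1)$. We write the spiked model as
\begin{equation}
\mu_1-\mu_0=\Theta b,\qquad \Sigma_i=I_p+\Theta A_i\Theta^T,\qquad A_i=\sum_{j=1}^{r_i}\lambda_{j,i}v_{j,i}v_{j,i}^T.
\label{eq:model}
\end{equation}
Here $\Theta$ is a $p\times d$ frame, the vectors $v_{1,i},\dots,v_{r_i,i}\in\R^d$ are orthonormal for each $i$, and $b$ and the $v_{j,i}$ together span $\R^d$. The triple $(b,A_0,A_1)$ fixes the strengths of the spikes and all overlaps. The parameter set $\mathcal P_p$ consists of all frames $\Theta$ and all $\mu_0\in\R^p$.

\begin{assumption}\label{as:1}
For $i\in\{0,1\}$:
\begin{itemize}
\item[(i)] $n_i,p\to\infty$ with $c_i=p/n_i$ fixed;
\item[(ii)] $d$, $b$ and $A_i$ are fixed, and $r_i\ge1$ is known;
\item[(iii)] $\lambda_{1,i}>\dots>\lambda_{r_i,i}>\sqrt{c_i}$.
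\end{itemize}
\end{assumption}

\begin{remark}
This is the regime of \cite{SKA} with the overlaps held fixed. As there, only the difference of the means is bounded. The model of \cite{SKA} also has known noise variances with $\sigma_0^2-\sigma_1^2=O(1/p)$. Normalize $\sigma_0=1$ and divide each sample covariance matrix by $\sigma_i^2$. The remaining discrepancy changes the law of the sample means and the test point by $O(p^{-1/2})$ in total variation, so we take $\sigma_0=\sigma_1=1$.
\end{remark}

Let $\xb_i$ and $\hat\Sigma_i$ be the sample mean and the unbiased sample covariance matrix of class $i$. Let $s_{1,i}\ge\dots\ge s_{p,i}$ be the eigenvalues of $\hat\Sigma_i$, and $u_{j,i}$ its unit eigenvectors, with random signs. Imp-QDA decides according to the sign of
\begin{equation}
\eta+\frac12\sum_{i=0}^1(-1)^{i+1}(x-\xb_i)^T\Big(I_p+\sum_{j=1}^{r_i}w_{j,i}u_{j,i}u_{j,i}^T\Big)(x-\xb_i),
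\label{eq:imp}
\end{equation}
where the weights $w_{j,i}$ and the bias $\eta$ are computed from
\begin{equation}
\big\{\xb_i,\ s_{j,i},\ u_{j,i}:\ j\le r_i,\ i=0,1\big\}.
\label{eq:stats}
\end{equation}

A \emph{class-wise rule with budget $B$} computes a message $M_i\in\{0,1\}^B$ from the sample of class $i$ alone. It then classifies $x$ from $M=(M_0,M_1)$ and the statistics \eqref{eq:stats}. Both stages may be randomized, may depend on $(b,A_0,A_1)$, and have unlimited computing power. We study the minimax error
$$
\epsilon_p(B)=\inf_{\text{rules with budget }\lfloor B\rfloor}\ \sup_{\mathcal P_p}\ \PP(\hat Y\ne Y),
$$
where $\hat Y$ is the decision and the probability includes the training data. Imp-QDA has budget $0$.

\section{Optimal Class-Wise QDA}
\label{sec:main}

\subsection{Proposed classification rule}

We first define the limiting error. Put
$$
\beta_0=\frac{-c_0}{\sqrt{c_0+c_1}},\qquad \beta_1=\frac{c_1}{\sqrt{c_0+c_1}},\qquad b_i=\frac{\beta_i\,b}{\sqrt{c_0+c_1}}.
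$$
Then $\mu_i=m+\Theta b_i$, where $m=(n_0\mu_0+n_1\mu_1)/(n_0+n_1)$. The informative part of the test point is $y=\Theta^T(x-m)$, whose law in class $i$ is $\N(b_i,I_d+A_i)$. For $\Gamma\succeq0$, let $\epsilon(\Gamma)$ be the Bayes error for predicting $Y$ from
$$
\Gamma^{1/2}y+\xi,\qquad \xi\sim\N(0,I)\ \text{independent of }(Y,y).
$$
The observation $H^Ty+\xi$ has the same Bayes error whenever $HH^T=\Gamma$, because its image under $H$ is sufficient and has law $\N(\Gamma y,\Gamma)$ given $y$. Appending columns to $H$ shows that $\epsilon$ is nonincreasing for $\preceq$. It is also continuous. Define
\begin{equation}
\gamma_{j,i}=\frac{\lambda_{j,i}^2-c_i}{c_i(1+\lambda_{j,i})},\qquad
\Gamma_i=\sum_{j=1}^{r_i}\gamma_{j,i}v_{j,i}v_{j,i}^T,\qquad
\Gamma^\star=\frac{bb^T}{c_0+c_1}+\Gamma_0+\Gamma_1,\qquad
\epsilon^\star=\epsilon(\Gamma^\star).
\label{eq:gamma}
\end{equation}

The proposed classifier, which we call projected QDA, is given in Algorithm~\ref{alg}. If one of its steps is undefined, it makes an arbitrary decision.

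\begin{algorithm}[h]
\caption{Projected QDA}\label{alg}
\begin{algorithmic}
\State 1. For $j\le r_i$, let $\hat\lambda_{j,i}$ be the root larger than $\sqrt{c_i}$ of $(1+\lambda)(1+c_i/\lambda)=s_{j,i}$. Obtain $\hat\gamma_{j,i}$ from \eqref{eq:gamma}.
\State 2. Form the matrix $K$ with first column $(\xb_1-\xb_0)/\sqrt{c_0+c_1}$ and remaining columns $\sqrt{1+\hat\gamma_{j,i}}\,u_{j,i}$.
\State 3. Set $\hat J=K^TK-I$. Let $\hat\Lambda_i$ be diagonal, with entries $\hat\lambda_{j,i}/\hat\gamma_{j,i}$ at the eigenvectors of class $i$ and zeros elsewhere.
\State 4. Compute $z=K^T(x-\xb)$, where $\xb=(n_0\xb_0+n_1\xb_1)/(n_0+n_1)$.
\State 5. Apply to $z$ the Bayes rule for the priors $\pi_i$ and the laws $\N(\beta_i\hat Je_1,\ I+\hat J+\hat J\hat\Lambda_i\hat J)$, where $e_1=(1,0,\dots,0)^T$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:proj}
Under Assumption~\ref{as:1}, the error of projected QDA converges to $\epsilon^\star$, uniformly over $\mathcal P_p$.
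\end{proposition}

Projected QDA has budget $0$ and does not need to know $(b,A_0,A_1)$. Like Imp-QDA, it takes $O(p)$ operations per test point. Unlike \eqref{eq:imp}, its score contains products of different eigenvector coordinates.

\subsection{Lower bound}

Our main result shows that a subquadratic budget is of no use. Its sharper form requires a generic condition.

\begin{assumption}\label{as:2}
The $r_0+r_1+1$ vectors $b$ and $v_{j,i}$ are linearly independent.
\end{assumption}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:1},
\begin{equation}
\epsilon_p(B)\ge\epsilon^\star-C\sqrt{B/p^2}-o(1),
\label{eq:lb1}
\end{equation}
where the $o(1)$ term does not depend on $B$. In particular, $\epsilon_p(B)\to\epsilon^\star$ whenever $B=o(p^2)$. If Assumption~\ref{as:2} also holds, then
\begin{equation}
\epsilon_p(B)\ge\epsilon^\star-CB/p^2-o(1).
\label{eq:lb2}
\end{equation}
\end{theorem}

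\begin{remark}
The factor $p^{-2}$ comes from two applications of one inequality, Lemma~\ref{lem:rot}. Once the outlying eigenvectors are known, $B$ bits carry only $O(B/p+1)$ nats about $\Theta$. A further factor $1/p$ is lost in passing from $\Theta$ to the label of a new observation.
\end{remark}

\subsection{Gain from a quadratic budget}

We now show that \eqref{eq:lb2} has the right order. Class $i$ sends a rounded random sketch of
\begin{equation}
D_i=\hat\Sigma_i-I_p-\sum_{j=1}^{r_i}(\hat\lambda_{j,i}+c_i)u_{j,i}u_{j,i}^T.
\label{eq:D}
\end{equation}
The classifier applies the sketch to the mean difference and to the eigenvectors of the other class. Sketching and randomized rounding are standard tools. The coefficients in \eqref{eq:D} are chosen so that the noise in the new features is asymptotically independent of the noise in $z$.

\begin{proposition}\label{prop:sketch}
Let Assumption~\ref{as:1} hold. Set $\ell_i=(1+\sqrt{c_i})^2$ and
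$\theta_i=c_i^2/[6(\ell_i+4)(\ell_i^2+1)(1+\|\Gamma^\star\|)]$. For $0<R\le1$ and $i\in\{0,1\}$,
$$
\limsup_{p\to\infty}\epsilon_p(Rp^2)\le
\epsilon\big(\Gamma^\star+\theta_iR\,A_i^+(\Gamma^\star-\Gamma_i)A_i^+\big).
$$
\end{proposition}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that $b$ and the $v_{j,i}$ are not all mutually orthogonal. There are $C_1,C_2>0$ such that, for every $0<R\le1$,
$$
\epsilon^\star-C_2R\ \le\ \liminf_{p\to\infty}\epsilon_p(Rp^2)\ \le\ \limsup_{p\to\infty}\epsilon_p(Rp^2)\ \le\ \epsilon^\star-C_1R.
$$
\end{theorem}

\section{Examples}
\label{sec:ex}

The previous section gives two ways of improving on Imp-QDA: a better rule based on the same statistics, and a quadratic budget. Each can remove almost all of the error.

Take $\pi_0=\pi_1=1/2$ and $b=0$. For a rational $t>0$, set $c_0=4t^2$ and $c_1=t^2/2$. Let $A_0$ and $A_1$ be block diagonal, each with $N$ equal blocks. The blocks are
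\begin{equation}
\text{(a)}\quad A_0:\begin{bmatrix}t&t\\t&t\end{bmatrix},\quad A_1:\begin{bmatrix}t&0\\0&t\end{bmatrix};
\qquad\qquad
\text{(b)}\quad A_0:\begin{bmatrix}t&t\\t&t\end{bmatrix},\quad A_1:\begin{bmatrix}t&0\\0&0\end{bmatrix}.
\label{eq:ex}
\end{equation}
The spike directions of class $1$ are taken along the coordinate axes. The two classes have the same variance along each of these directions, and the spikes of class $0$ equal $\sqrt{c_0}$. A slight increase of the spikes to distinct values makes Assumption~\ref{as:1} hold.

\begin{proposition}\label{prop:ex}
Let $\delta>0$ and $0<R\le1$. There are models of this form, satisfying Assumption~\ref{as:1}, with the following properties.
\begin{itemize}
\item[(a)] Every rule \eqref{eq:imp} has error at least $1/2-\delta-o(1)$, even if its weights and bias depend on all the training data and on the true parameters. The error of projected QDA converges to $\epsilon^\star\le\delta$.
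\item[(b)] For every $B=o(p^2)$ we have $\lim\epsilon_p(B)\ge1/2-\delta$, whereas $\limsup\epsilon_p(Rp^2)\le\delta$.
\end{itemize}
\end{proposition}

Part (a) concerns the whole family \eqref{eq:imp}, so the gap cannot be closed by replacing the Fisher ratio with another criterion. Part (b) shows that the constant in Theorem~\ref{thm:lower} must depend on the model.

\section{Conclusion}
\label{sec:conc}

For spiked QDA above the phase transition, no class-wise summary of $o(p^2)$ bits improves on the sample means and the outlying eigenpairs. Projected QDA uses these statistics optimally, and $Rp^2$ further bits generically gain an amount of order $R$.

The constants $C_1$ and $C_2$ do not match, and the exact error at a positive rate $R$ remains open. The lower bound uses the fact that the common location of the classes is unrestricted. It does not cover a known location, or training procedures in which the classes exchange messages.

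\appendices

\section{Proof of Proposition~\ref{prop:proj}}
\label{app:proj}

We work along an arbitrary sequence of parameters in $\mathcal P_p$, which gives uniformity. We use the following results on spiked sample covariance matrices \cite{BS,Paul,BGN}. Under Assumption~\ref{as:1}, for $j,k\le r_i$,
\begin{equation}
s_{j,i}\to(1+\lambda_{j,i})\Big(1+\frac{c_i}{\lambda_{j,i}}\Big),\qquad
s_{r_i+1,i}\to(1+\sqrt{c_i})^2,\qquad
(u_{j,i}^T\Theta v_{k,i})^2\to a_{j,i}1_{\{j=k\}},
\label{eq:rmt}
\end{equation}
where
$$
a_{j,i}=\frac{\lambda_{j,i}^2-c_i}{\lambda_{j,i}(\lambda_{j,i}+c_i)}=\frac{\gamma_{j,i}}{1+\gamma_{j,i}}\in(0,1).
$$
In particular $\hat\lambda_{j,i}\to\lambda_{j,i}$. The decision does not depend on the signs of the eigenvectors, so we may assume $u_{j,i}^T\Theta v_{j,i}\ge0$.

Let $H$ have columns $b/\sqrt{c_0+c_1}$ and $\sqrt{\gamma_{j,i}}\,v_{j,i}$, ordered as in $K$. Then $HH^T=\Gamma^\star$. With $E=(I-\Pi_\Theta)K$, we claim that
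\begin{equation}
\Theta^TK\to H,\qquad E^TE\to I.
\label{eq:geom}
\end{equation}
The part of $u_{j,i}$ orthogonal to the spikes of class $i$ has a rotation-invariant law in that orthogonal complement. Hence \eqref{eq:rmt} gives $\Theta^Tu_{j,i}\to\sqrt{a_{j,i}}\,v_{j,i}$. Moreover,
$$
\Theta^T(\xb_1-\xb_0)\to b,\qquad \|(I-\Pi_\Theta)(\xb_1-\xb_0)\|^2\to c_0+c_1.
$$
This proves the first limit. Together with the orthonormality of the eigenvectors within a class, it also gives the three diagonal blocks of the second. The three groups of columns of $E$ are independent, and each has a law invariant under the rotations fixing $\Theta$. Their mutual inner products therefore vanish, which proves \eqref{eq:geom}.

Next, $\Theta^T(\xb-m)\to0$. The vector $(I-\Pi_\Theta)(\xb-m)$ is centered Gaussian with covariance $(I-\Pi_\Theta)/(n_0+n_1)$, and it is independent of $(\xb_1-\xb_0,\hat\Sigma_0,\hat\Sigma_1)$. Thus $K^T(\xb-m)\to0$.

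Given the training data and $Y=i$, the vector $z$ is Gaussian. By the above, its law converges in total variation to that of $H^Ty+\xi$. Put $J=H^TH$, and let $\Lambda_i$ be the limit of $\hat\Lambda_i$. Since $b_i=\beta_iHe_1$ and $A_i=H\Lambda_iH^T$, the limiting law is
$$
\N(\beta_iJe_1,\ I+J+J\Lambda_iJ).
$$
By \eqref{eq:geom}, $\hat J\to J$, so the fitted laws have the same limits. The excess error of a plug-in Bayes rule is at most the sum of the $L^1$ errors of the fitted densities. The error therefore converges to $\epsilon(HH^T)=\epsilon^\star$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A data processing inequality for rotations}

\begin{lemma}\label{lem:rot}
Let $O$ be Haar distributed on $SO(q)$, $q\ge3$, and let $M$ take finitely many values. Let $W$ be a random matrix with $q$ rows, independent of $(O,M)$. Then
$$
\cI(M;OW)\le2\,\|\E\Pi_W\|\ \cI(M;O).
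$$
\end{lemma}

\begin{proof}
Write $V=OW$ and $\Ent f=\E f\log f-\E f\log\E f$. For a bounded $f\ge0$ on $SO(q)$, let $h(V)=\E[f(O)\mid V]$. It suffices to prove
\begin{equation}
\Ent h\le2\|\E\Pi_W\|\Ent f.
\label{eq:ent}
\end{equation}
The lemma follows by taking $f(O)=\PP(M=k\mid O)$ and summing over $k$.

The law of $(O,V)$ is invariant under simultaneous left multiplication by $g\in SO(q)$. We may therefore use an equivariant version of the conditional law, for which $h(gV)=\E[f(gO)\mid V]$. For smooth positive $f$, define the antisymmetric matrix $\nabla f(O)$ by
$$
\tr\big(X^T\nabla f(O)\big)=\frac{d}{dt}f(e^{tX}O)\Big|_{t=0}\quad\text{for all antisymmetric }X.
$$
Define $\nabla h(V)$ in the same way. Then $\nabla h(V)=\E[\nabla f(O)\mid V]$.

If $XV=0$, then $e^{tX}V=V$. Hence $(I-\Pi_V)\nabla h\,(I-\Pi_V)=0$, and antisymmetry gives $\|\nabla h\|_F^2\le2\|\nabla h\,\Pi_V\|_F^2$. By the conditional Cauchy--Schwarz inequality and $\E[\Pi_V\mid O]=O(\E\Pi_W)O^T$,
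\begin{equation}
\E\frac{\|\nabla h\|_F^2}{h}\le2\,\E\frac{\|\nabla f\,\Pi_V\|_F^2}{f}\le2\|\E\Pi_W\|\ \E\frac{\|\nabla f\|_F^2}{f}.
\label{eq:fisher}
\end{equation}

Now let $f\ge0$ be bounded with $\E f>0$. Let $f_t$ be its heat flow on $SO(q)$, whose generator is the sum of the second derivatives along an orthonormal basis of antisymmetric matrices. For $t>0$, $f_t$ is smooth and positive. By equivariance, $h_t=\E[f_t(O)\mid V]$ solves the corresponding heat equation. Since the laws of $O$ and $V$ are invariant, integration by parts gives
$$
-\frac{d}{dt}\Ent f_t=\E\frac{\|\nabla f_t\|_F^2}{f_t},\qquad
-\frac{d}{dt}\Ent h_t=\E\frac{\|\nabla h_t\|_F^2}{h_t}.
$$
As $t\to0$, the two entropies converge to $\Ent f$ and $\Ent h$. As $t\to\infty$, both vanish, because $SO(q)$ is compact and connected. Integrating \eqref{eq:fisher} over $t$ proves \eqref{eq:ent}.
\end{proof}

\subsection{The bulk eigenvectors of one class}

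In this subsection we drop the class index. Let the $p\times r$ frame $V$ of spike directions be uniformly distributed. Draw $\tilde U$ uniformly among the matrices in $SO(p)$ such that $\hat\Sigma=\tilde U\diag(s)\tilde U^T$. Let $U$ consist of its first $r$ columns. Split $W=\tilde U^TV$ into its first $r$ rows $W_1=U^TV$ and its remaining rows $W_2$. By \eqref{eq:rmt}, there is a constant $\delta>0$ such that the event
$$
\cA=\big\{s_r-s_{r+1}\ge\delta,\quad \delta I\preceq W_1^TW_1\preceq(1-\delta)I\big\}
$$
has probability tending to one.

\begin{lemma}\label{lem:bulk}
The matrix $\tilde U$ is Haar distributed and independent of $(s,W)$, and
$$
\E\Big[1_\cA\,\big\|\E[\Pi_{W_2}\mid s,W_1]\big\|\Big]\le C/p.
$$
\end{lemma}

\begin{proof}
Put $\Psi=\diag(\lambda_j/(1+\lambda_j))$, so that $\psi I\preceq\Psi\preceq I$ for some $\psi>0$. When the population covariance is the identity, $\tilde U$ is Haar and independent of $s$. The likelihood ratio of the spiked model is a constant times $\exp(\frac{n-1}2\tr(\Psi V^T\hat\Sigma V))$. Change variables from $V$ to $W$, and denote the rows of $W$ by $w_j^T$. This shows that $\tilde U$ is Haar and independent of $(s,W)$. It also shows that, given $s$, the density of $W$ with respect to the uniform law on frames is proportional to
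$$
\exp\Big(\frac{n-1}{2}\sum_{j=1}^p s_j\,w_j^T\Psi w_j\Big).
$$

Apply integration by parts to the function $w_j^T\Psi w_l$ along the rotation $\dot w_j=w_l$, $\dot w_l=-w_j$. This gives
\begin{equation}
\E\big[w_l^T\Psi w_l-w_j^T\Psi w_j\mid s\big]=(n-1)(s_l-s_j)\,\E\big[(w_j^T\Psi w_l)^2\mid s\big].
\label{eq:ibp}
\end{equation}
If $j,l>r$, the rotation fixes $W_1$, so \eqref{eq:ibp} also holds given $(s,W_1)$. Taking $l=r+1$, we obtain
$$
\E[\|w_j\|^2\mid s,W_1]\le\psi^{-1}\E[\|w_{r+1}\|^2\mid s,W_1],\qquad j>r.
$$
The density is unchanged when a row changes sign, so $\E[W_2W_2^T\mid s,W_1]$ is diagonal. On $\cA$ we have $W_2^TW_2\succeq\delta I$, hence $\Pi_{W_2}\preceq\delta^{-1}W_2W_2^T$. Consequently, on $\cA$,
\begin{equation}
\big\|\E[\Pi_{W_2}\mid s,W_1]\big\|\le(\delta\psi)^{-1}\E[\|w_{r+1}\|^2\mid s,W_1].
\label{eq:proj}
\end{equation}

Next take $j=r+1$ in \eqref{eq:ibp} and sum over $l\le r$. When $s_r-s_{r+1}\ge\delta$, this yields
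$$
\E[\|W_1\Psi w_{r+1}\|^2\mid s]\le\frac{r}{(n-1)\delta}.
$$
On $\cA$ we have $\|W_1\Psi w_{r+1}\|^2\ge\delta\psi^2\|w_{r+1}\|^2$. Together with \eqref{eq:proj}, this bounds the expectation in the lemma by $r/((n-1)\delta^3\psi^3)$.
\end{proof}

\subsection{Information about the frame}

Fix a rule with budget $B$. We bound its average error when $\Theta$ is uniform and $m\sim\N(0,\tau^2I_p)$ is independent of $\Theta$, with $\tau=B+1$. Let $V_i=\Theta[v_{1,i},\dots,v_{r_i,i}]$. Let $s_i$, $\tilde U_i$, $U_i$ and $\cA_i$ be the objects of the previous subsection for class $i$. Define
$$
T_i=(\xb_i,s_i,U_i,U_i^TV_i),\qquad
F=\mathrm{span}(\xb_0-m,\ \xb_1-m,\ U_0,\ U_1),\qquad
\cG=\sigma(m,T_0,T_1,\Pi_F\Theta).
$$
We reveal $\cG$ to the classifier. It contains the statistics \eqref{eq:stats}. From now on $\cA=\cA_0\cap\cA_1\in\cG$, and $\cI_\cG$ denotes mutual information under the conditional law given $\cG$. We claim that
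\begin{equation}
\E\big[1_\cA\,\cI_\cG(\Theta;M)\big]\le C(B/p+1).
\label{eq:info1}
\end{equation}

By sufficiency, $M_i$ is drawn from a kernel that depends on $(\xb_i,\hat\Sigma_i)$ and not on $(\Theta,m)$. Given $(\Theta,m)$, the variables $\xb_0,\xb_1,\hat\Sigma_0,\hat\Sigma_1$ are independent, and the law of $\hat\Sigma_i$ depends only on $V_i$. Hence, given $\Theta$ and $\cG$, the messages are independent, with laws of the form $P_i(\cdot\mid V_i,T_i)$. For any distributions $Q_i(\cdot\mid T_i)$, the variational characterization of mutual information gives
\begin{equation}
\E\big[1_\cA\,\cI_\cG(\Theta;M)\big]\le\sum_{i=0}^1\E\big[1_{\cA_i}\KL(P_i\|Q_i)\big].
\label{eq:var}
\end{equation}

To choose $Q_i$, consider a decoupled experiment for class $i$, in which $\xb_i$ is replaced by $m$ and the message is drawn from the same kernel. Denote its expectation by $\E'$. The conditional law of $M_i$ given $(V_i,T_i)$ is still $P_i$. Let $\bar P_i(\cdot\mid T_i)$ be the law of $M_i$ given $T_i$ in this experiment.

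Complete $U_i$ to a matrix $[U_i,N_i]\in SO(p)$, with $N_i$ a function of $U_i$. Then
$$
\tilde U_i=[U_i,N_iO],\qquad V_i=U_iW_1+N_iOW_2.
$$
In the decoupled experiment, given $T_i$, Lemma~\ref{lem:bulk} shows that $O$ is Haar on $SO(p-r_i)$ and independent of $W_2$. The message is drawn from $O$ alone and has entropy at most $B$. Lemmas~\ref{lem:rot} and~\ref{lem:bulk} therefore give
$$
\E'\big[1_{\cA_i}\KL(P_i\|\bar P_i)\big]\le CB/p.
$$

Let $Q_i$ be the equal mixture of $\bar P_i$ and the uniform law on $\{0,1\}^B$. Pointwise,
$$
0\le\KL(P_i\|Q_i)\le\min\{B+1,\ \KL(P_i\|\bar P_i)+1\}.
$$
A shift by a vector $a$ changes $\N(0,\tau^2I)$ by at most $\|a\|/\tau$ in total variation. The laws of $(V_i,T_i)$ in the two experiments are thus within $\E\|\xb_i-m\|/\tau\le C/(B+1)$ of each other. Replacing $\E'$ by $\E$ changes each term of \eqref{eq:var} by at most $C$. This proves \eqref{eq:info1}.

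\subsection{Information about the test point}

Write $x-m=\Theta\zeta+g$, where $\zeta\sim\N(b_Y,A_Y)$ given $Y$, and $g\sim\N(0,I_p)$ is independent of $(Y,\zeta)$. Let $x^F$ and $x^\perp$ be the components of $x-m$ in $F$ and $F^\perp$. Identify $F^\perp$ with $\R^q$, where $q=p-r_0-r_1-2$. Set
$$
\Delta=\cI_\cG(\zeta;x^\perp,M).
$$
Since $\zeta$ is independent of $(\cG,M)$, the chain rule gives
\begin{equation}
\Delta\le\cI_\cG(\zeta,M;x^\perp)=\cI_\cG(\zeta;x^\perp)+\cI_\cG(M;x^\perp\mid\zeta).
\label{eq:chain}
\end{equation}

The joint law of $\Theta$ and $(\xb_i-m,U_i,s_i)_{i=0,1}$ is rotation invariant, and these variables are independent of $m$. Given $\cG$, the law of $\Theta$ is therefore invariant under rotations of $F^\perp$. The Gram matrix of $(I-\Pi_F)\Theta$ is $\cG$-measurable. We may thus write $(I-\Pi_F)\Theta=O\Theta_0$, where $\Theta_0$ is $\cG$-measurable, $\|\Theta_0\|\le1$, and $O$ is Haar on $SO(q)$. The messages depend on $O$ only through $\Theta$. Moreover,
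$$
x^\perp=O(\Theta_0\zeta+g'),
$$
where $g'\sim\N(0,I_q)$ is independent of $(O,M,\zeta)$.

For the first term in \eqref{eq:chain}, fix $\zeta$. Let $w,w'$ be independent and uniform on the sphere of radius $\|\Theta_0\zeta\|$. The bound $\KL\le\log(1+\chi^2)$ gives
$$
\KL\big(\mathrm{law}(x^\perp\mid\zeta,\cG)\,\|\,\N(0,I_q)\big)\le\log\E e^{w^Tw'}\le\frac{\|\zeta\|^4}{2q}.
$$
Hence $\cI_\cG(\zeta;x^\perp)\le C/p$.

For the second term, fix $\zeta$ and put $W=\Theta_0\zeta+g'$. For any unit vector $u$, the variables $u^TW$ and $(I-uu^T)W$ are independent. Therefore
$$
u^T(\E\Pi_W)u\le\E(u^TW)^2\ \E\|(I-uu^T)W\|^{-2}\le\frac{1+\|\zeta\|^2}{q-3}.
$$
Lemma~\ref{lem:rot} now gives $\cI_\cG(M;x^\perp\mid\zeta)\le(C/p)\,\cI_\cG(M;\Theta)$. Combining this with \eqref{eq:info1}, we obtain
\begin{equation}
\E[1_\cA\Delta]\le C\big(B/p^2+1/p\big).
\label{eq:info2}
\end{equation}

\subsection{From information to misclassification}

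Let $\epsilon_F$ be the Bayes error based on $x^F$, given $\cG$. The space $F$ is spanned by the columns of $K$ and by $\xb-m$. By Appendix~\ref{app:proj}, the latter vector has norm bounded away from zero and is asymptotically orthogonal to $K$ and $\Theta$. It therefore contributes a coordinate that is asymptotically independent noise. Thus $\epsilon_F\to\epsilon^\star$. The law of $(\epsilon_F,1_\cA)$ does not depend on $B$ or on the rule.

Work conditionally on $\cG$, and set
$$
\alpha=\PP(Y=1\mid x^F),\qquad \alpha'=\PP(Y=1\mid x^F,x^\perp,M).
$$
The pairs $(Y,x^F)$ and $(x^\perp,M)$ are independent given $\zeta$. By Pinsker's inequality and data processing,
\begin{equation}
2\,\E[(\alpha'-\alpha)^2\mid\cG]\le\cI_\cG(Y;x^\perp,M\mid x^F)\le\Delta.
\label{eq:pinsker}
\end{equation}
The conditional error of the rule is at least
$$
\E[\min(\alpha',1-\alpha')\mid\cG]\ge\epsilon_F-\sqrt{\Delta/2}.
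$$
Averaging over $\cA$ and using \eqref{eq:info2} proves \eqref{eq:lb1}. With Proposition~\ref{prop:proj}, it gives the limit for $B=o(p^2)$.

Now let Assumption~\ref{as:2} hold, so that $H$ is invertible. Let $\nu_0\in\R^d$ be a unit vector orthogonal to every $v_{j,i}$. Then $\nu_0^Tb\ne0$. Put $f=K(\Theta^TK)^{-1}\nu_0$, a $\cG$-measurable vector in $F$ with $\Theta^Tf=\nu_0$. By \eqref{eq:geom}, it exists and satisfies $1\le\|f\|\le C$ with probability tending to one. Intersect $\cA$ with this event, which preserves \eqref{eq:info2}.

The coordinate of $x-m$ along $f$ equals $(\nu_0^Tb_Y+f^Tg)/\|f\|$. Given $Y$ and $\cG$, it is independent of $M$ and of the rest of $x$. It is Gaussian with unit variance, and its two class means differ by $\rho=|\nu_0^Tb|/\|f\|$. With prior $\alpha$, the Bayes error based on this coordinate is
$$
\varrho(\alpha)=\int\min\{\alpha\varphi(t-\rho),(1-\alpha)\varphi(t)\}\,dt,
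$$
where $\varphi$ is the standard normal density. Differentiating twice gives
$$
\varrho''(\alpha)=-\frac{\varphi(t_\alpha)+\varphi(t_\alpha-\rho)}{\rho\,\alpha(1-\alpha)},\qquad
t_\alpha=\frac\rho2+\frac1\rho\log\frac{1-\alpha}{\alpha}.
$$
On $\cA$, $\rho$ stays in a compact subset of $(0,\infty)$. The Gaussian tails then give $|\varrho''|\le C$ on $(0,1)$.

Redefine $\alpha$ and $\alpha'$ with $x^F$ replaced by its component orthogonal to $f$. Inequality \eqref{eq:pinsker} still holds. We now have $\epsilon_F=\E[\varrho(\alpha)\mid\cG]$, and the conditional error of the rule is at least $\E[\varrho(\alpha')\mid\cG]$. Since $\E[\alpha'\mid\alpha,\cG]=\alpha$, the linear term in Taylor's formula vanishes. The conditional error is thus at least $\epsilon_F-C\Delta$. Averaging over $\cA$ proves \eqref{eq:lb2}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sketch}}

We keep the notation and sign convention of Appendix~\ref{app:proj}. Fix $i$, and write $D,A,c,\ell$ for $D_i,A_i,c_i,\ell_i$. Remove from $K$, $H$ and $E$ the columns belonging to the eigenvectors of class $i$, and call the results $K_*$, $H_*$ and $E_*$. Then $H_*H_*^T=\Gamma^\star-\Gamma_i$. Put $H'=cA^+H_*$. We first show that
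\begin{equation}
\Theta^TDK_*\to H',\qquad E^TDK_*\to0.
\label{eq:DK}
\end{equation}

The definition of $\hat\lambda_{j,i}$ gives $Du_{j,i}=(c/\hat\lambda_{j,i})u_{j,i}$ for $j\le r_i$. By \eqref{eq:rmt}, $\|D\|\le\ell$ with probability tending to one. Also $\tr D/p\to0$. Since $\lambda_{j,i}-(\lambda_{j,i}+c)a_{j,i}=c/\lambda_{j,i}$, we have $\Theta^TD\Theta\to cA^+$.

The matrix $E_*$ is independent of $D$, and its law is invariant under the rotations fixing $\Theta$. Hence $\Theta^TDE_*\to0$ and, because $\tr D/p\to0$, also $E_*^TDE_*\to0$. This proves the first limit in \eqref{eq:DK}, and the second for the columns of $E_*$. For a removed column of $K$, let $h$ be the corresponding column of $H$ and $\lambda$ its spike. The corresponding row of $E^TDK_*$ converges to
$$
(c/\lambda)h^TH_*-c\,h^TA^+H_*=0.
$$
This proves \eqref{eq:DK}.

\emph{The message.} Let $\kappa=R/(\ell+4)$ and $k=\lfloor\kappa p\rfloor$. Class $i$ draws a $p\times k$ matrix $\Omega$ of independent random signs. It rounds each entry of $D\Omega$ to a neighboring integer, independently and without bias, to obtain a matrix $Z$. It sends $\Omega$ and $Z$. If $\|D\|\le\ell$, the absolute values in each column of $Z$ sum to at most $(\ell+1)p$. An integer $a$ can be coded with $|a|+2$ bits. The message thus has at most $(\ell+4)pk\le Rp^2$ bits. If $D$ is undefined or $\|D\|>\ell$, a default message is sent.

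\emph{The new features.} The classifier forms $G=\Omega Z^TK_*/p$. Given the training data, $pG$ is a sum of $k$ independent terms with mean $DK_*$. The products of these terms with any fixed unit vector have bounded second moments. By Chebyshev's inequality and \eqref{eq:DK},
\begin{equation}
\Theta^TG\to\kappa H',\qquad E^TG\to0.
\label{eq:G}
\end{equation}
Similarly, $K_*^TZZ^TK_*$ is a sum of $k$ independent matrices with bounded second moments. Each has mean at most $(\ell^2+1)K_*^TK_*$, and $\|K_*\|^2\le1+\|\Gamma^\star\|+o(1)$. Finally, $\|\Omega\|^2/p\to(1+\sqrt\kappa)^2\le4$ \cite{YBK}. Put $L=6(\ell^2+1)(1+\|\Gamma^\star\|)$. These bounds give $G^TG\preceq\frac56L\kappa I$ with probability tending to one.

On this event, the classifier appends to $z$ the vector
$$
z'=G^T(x-\xb)+\xi'',\qquad \xi''\sim\N(0,L\kappa I-G^TG),
$$
where it generates $\xi''$ itself. As in Appendix~\ref{app:proj}, $G^T(\xb-m)\to0$. By \eqref{eq:geom} and \eqref{eq:G}, the conditional law of $(z,z')$ in each class converges in total variation to that of
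$$
(H^Ty+\xi,\ \kappa H'^Ty+\xi').
$$
Here $y$, $\xi$ and $\xi'$ are independent, and $\xi'$ has covariance $L\kappa I-\kappa^2H'^TH'$. This covariance lies between $L\kappa I/6$ and $L\kappa I$. The Bayes error of the limiting pair is therefore at most
$$
\epsilon\big(\Gamma^\star+(\kappa/L)H'H'^T\big)=\epsilon\big(\Gamma^\star+\theta_iR\,A^+(\Gamma^\star-\Gamma_i)A^+\big).
$$

It remains to fit the limiting laws. We have $cA^+=H\Lambda'H^T$, where $\Lambda'$ is diagonal with entries $c/(\lambda_{j,i}\gamma_{j,i})$ at the eigenvectors of class $i$ and zeros elsewhere. All limiting means and covariances are thus polynomials in $J$, with coefficients continuous in the spikes. Substituting $\hat J$ and $\hat\lambda_{j,i}$ gives a plug-in rule that does not depend on the eigenvector signs. As in Appendix~\ref{app:proj}, it attains the limiting Bayes error. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}

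The lower bound is \eqref{eq:lb2}. For the upper bound, the overlap condition implies $A_i^+(\Gamma^\star-\Gamma_i)A_i^+\ne0$ for some $i$. By Proposition~\ref{prop:sketch} and monotonicity, it suffices to prove the following: for each $h\ne0$ there is $C_1>0$ such that $\epsilon(\Gamma^\star+Rhh^T)\le\epsilon^\star-C_1R$ for small $R$. Monotonicity then extends the bound to $R\le1$, with a smaller constant.

Under Assumption~\ref{as:2}, $\Gamma^\star$ is invertible. The observation defining $\epsilon(\Gamma^\star+Rhh^T)$ is equivalent to $y$ plus Gaussian noise with covariance
$$
(\Gamma^\star+Rhh^T)^{-1}=(\Gamma^\star)^{-1}-t\nu\nu^T,\qquad
\nu=(\Gamma^\star)^{-1}h,\qquad t=\frac{R}{1+Rh^T\nu}.
$$
Put $S_i=I+A_i+(\Gamma^\star)^{-1}$. Let $f_{i,t}$ be the density of $\N(b_i,S_i-t\nu\nu^T)$, and set $g_t=\pi_1f_{1,t}-\pi_0f_{0,t}$. The rule that selects class $1$ on $\{g_0>0\}$ has error
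$$
e(t)=\pi_1-\int_{\{g_0>0\}}g_t,\qquad\text{with}\quad
e(0)=\epsilon^\star,\quad e'(0)=\frac12\int_{\{g_0>0\}}\partial_\nu^2g_0.
$$
The function $g_0$ has the sign of the quadratic polynomial $Q=\log(\pi_1f_{1,0}/\pi_0f_{0,0})$. On each line parallel to $\nu$, the integral of $g_0''$ over $\{g_0>0\}$ equals minus the sum of $|g_0'|$ at the simple zeros. Simple zeros persist on nearby lines. Hence $e'(0)<0$ as soon as there is a point where $Q=0$ and $\partial_\nu Q\ne0$.

Let $\nu_0\neq0$ be orthogonal to all the $v_{j,i}$, and put $\nu_1=S_0\nu_0=S_1\nu_0$. Then $\partial_{\nu_1}Q=\nu_0^Tb$ is a nonzero constant. Every line parallel to $\nu_1$ therefore meets $\{Q=0\}$, and $\partial_\nu Q$ is constant on each such line. It remains only to exclude $\partial_\nu Q\equiv0$.

If $\partial_\nu Q\equiv0$, then $S_0^{-1}\nu=S_1^{-1}\nu=:\omega$ and $\omega^Tb=0$. It follows that $A_0\omega=A_1\omega$, and both sides vanish by Assumption~\ref{as:2}. Thus $\omega$ is orthogonal to $b$ and to all the $v_{j,i}$, so $\omega=0$. This contradicts $\nu\ne0$. Hence $e'(0)<0$, which proves the claim. \hfill$\square$

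\section{Proof of Proposition~\ref{prop:ex}}

We first evaluate the limiting laws of Appendix~\ref{app:proj} at the unperturbed matrices \eqref{eq:ex}. There $\gamma_{j,0}=0$ and $\gamma_{j,1}=\gamma:=1/(1+t)$. For fixed $t$ and $N$, these laws are continuous in total variation as functions of the spikes. The bound of Proposition~\ref{prop:sketch} is also continuous. All strict inequalities below therefore survive a sufficiently small increase of the spikes to distinct values, uniformly over decision rules.

\emph{(a)} The coordinates of $z$ attached to the mean and to class $0$ are independent standard Gaussians in both classes. The other coordinates are independent of these and form $N$ independent centered pairs with variances $2$. The correlation within a pair is $0$ in class $1$ and $\rho=\gamma t/2$ in class $0$. Thus $\epsilon^\star\to0$ as $N\to\infty$, for every $t$.

Since $b=0$, we have $u_{j,i}^T(\xb-\xb_i)\to0$. Centering each eigenvector coordinate at $\xb_i$, as in \eqref{eq:imp}, therefore does not change the limiting laws. In these coordinates, the score \eqref{eq:imp} is a diagonal quadratic form in the $N$ pairs, plus an independent term whose law does not depend on the class.

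Standardize the pairs, and let $w$ be the vector of coefficients of the form. If $w=0$, the error is $1/2$, so assume $w\neq0$. Couple the two classes by taking each pair to be $(g_1,g_2)$ in class $1$ and $(g_1,\rho g_1+\sqrt{1-\rho^2}g_2)$ in class $0$, with $g_1,g_2$ independent standard Gaussians. Let $Q_1$ and $Q_0$ be the resulting values of the form. The differences between the squared second coordinates are independent across pairs, with mean $0$ and variance $4\rho^2$. Hence
$$
\E(Q_0-Q_1)^2\le4\rho^2\|w\|^2.
$$
The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $P$ of degree at most two in independent Gaussians satisfies $\PP(|P|\le s(\E P^2)^{1/2})\le C_0\sqrt s$, with $C_0$ universal. For every $a\in\R$, it follows that
$$
|\PP(Q_0>a)-\PP(Q_1>a)|\le\PP(|Q_1-a|\le s\|w\|)+\PP(|Q_0-Q_1|>s\|w\|)\le C_0\sqrt s+\frac{4\rho^2}{s^2}.
$$
Take $s=\rho^{4/5}$ and condition on the independent term. Every rule \eqref{eq:imp} then has error at least $1/2-(C_0+4)\rho^{2/5}$ under the limiting laws, whatever $N$, the weights and the bias. Choose $t$ so that this exceeds $1/2-\delta$, and then $N$ so that $\epsilon^\star<\delta$. Convergence in total variation, conditionally on the training data, transfers the lower bound to data-dependent weights. Proposition~\ref{prop:proj} completes the proof of (a).

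\emph{(b)} Fix any $t$. On each block, $\Gamma^\star=\diag(\gamma,0)$. The first coordinate of the block has law $\N(0,1+t)$ in both classes, so $\epsilon^\star=1/2$.

Apply Proposition~\ref{prop:sketch} with $i=0$. On each block, the matrix added to $\Gamma^\star$ is a positive multiple of the all-ones matrix, and the multiple does not depend on $N$. The sum is positive definite. Since the blocks of $A_0$ and $A_1$ differ, the limiting problem is to distinguish $N$ independent copies of two fixed, distinct Gaussian laws. Its Bayes error is below $\delta$ for large $N$. After the perturbation, Theorem~\ref{thm:lower} and Proposition~\ref{prop:sketch} give the two claims. \hfill$\square$

\end{document}
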